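\documentclass[conference,letterpaper,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bbm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\efd}{efd}
\newcommand{\eps}{\varepsilon}
\newcommand{\eins}{\mathbbm{1}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\title{A Short Proof of the Classical-Quantum Compound Coding Theorem under Energy Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A code for a compound channel has to work for a whole family of channels at once. We give an elementary proof of the coding theorem of Cacioppo, N\"otzel and Rosati for classical-quantum compound channels whose output energy is bounded with respect to a Hamiltonian obeying the Gibbs hypothesis. The decoder is a telescoping sum of matrix inverses. Its analysis takes a few lines and replaces both the Hayashi-Nagaoka inequality and the construction of a universal test. The growth condition on the effective dimension in the original theorem is not needed. It suffices that the output states have finite entropy and that the effective dimension is finite on every finite set of signals. Below capacity, the error decays exponentially and uniformly over the family.
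\end{abstract}

\section{Introduction}
When the parameters of a communication line are known only approximately, one encoder and one decoder must serve all their possible values. This is the compound channel model. For optical links the output system is infinite-dimensional. Cacioppo, N\"otzel and Rosati \cite[Theorem 5]{cnr} obtained the capacity formula $\sup_p\inf_s\chi(p,\mathcal N_s)$ in this setting. They assume the Gibbs hypothesis, a bound on the output energy, and slow growth of the dimension needed to approximate the outputs. Their argument lets this dimension increase with the block length and follows its influence through the finite-dimensional proofs.

Here we prove their theorem without relying on any earlier coding or hypothesis testing theorem. The main step is the choice of decoder. Let $B_m$ be a large multiple of the sum of the tests for the first $m$ messages, taken over a finite set of candidate channels. We decode with
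\begin{align}
D_m=(\eins+B_{m-1})^{-1}-(\eins+B_m)^{-1}.
\end{align}
Since inversion reverses the operator order, these operators are positive, and the error bound involves only the test for the correct candidate and the tests for wrong messages. Ordinary typical projectors are then good enough. Both the output dimension and the set of candidates are fixed before the block length is chosen, which removes the growth condition.

\subsection{RELATED WORK}
The classical theorem is due to Blackwell, Breiman and Thomasian \cite{bbt}, and its finite-dimensional classical-quantum version to Bjelakovi\'c and Boche \cite{bb} and Hayashi \cite{hayashi}. The proof in \cite{bbjn}, on which \cite{cnr} builds, combines the Hayashi-Nagaoka inequality \cite{hn} with pinching and an eigenvalue count from representation theory. The simplest earlier proof known to us is Mosonyi's \cite{mosonyi}. It uses the Hayashi-Nagaoka random coding bound, two families of R\'enyi divergences, and the Araki-Lieb-Thirring inequality together with a converse to it. The recent construction of Watanabe, Matsuura and Takagi \cite{wmt} uses Schur-Weyl duality, as does \cite{hayashi}, and shared randomness. All of these proofs are finite-dimensional, and none of the tools just listed is required below.

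Closest in purpose to our Lemma \ref{lem:decoder} is the work of Anshu, Jain and Warsi \cite{ajw}, who merge the tests for different channels by repeated use of Jordan's lemma and then apply the Hayashi-Nagaoka inequality. Closest in method is the decoder of Beigi and Tomamichel \cite{bt} for a known channel. It is an integral of products of resolvents, and its analysis also uses order reversal and an operator bound on the averaged test. Other ways around the Hayashi-Nagaoka inequality appear in \cite{sen,cheng}.

To our knowledge the telescoping decoder is new. The remaining ideas are not. The tests in Lemma \ref{lem:tests} come from Holevo \cite{holevo} and Schumacher and Westmoreland \cite{sw}. Lemma \ref{lem:truncation} adds a little noise to the truncation of \cite{cnr}. Its proof combines the gentle measurement estimate \cite{winter99} with the Alicki-Fannes-Winter method \cite{af,winter16}, which Shirokov applied to the Holevo quantity \cite{shirokov}. Dominating a family of channels by finitely many goes back to \cite{bbt}, and our converse is the usual argument with Fano's inequality.

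\section{Notation}
We mostly follow \cite{cnr}. The sets $\mathcal X$ of signals and $\mathcal S$ of channel states are arbitrary and nonempty, while $\mathbf X$ and $\mathbf S$ are finite. The Hilbert space $\mathcal H$ is separable, and $C(\mathcal X,\mathcal H)$ consists of all maps from $\mathcal X$ to states on $\mathcal H$. For such a channel, $W^{\otimes n}(x^n):=W(x_1)\otimes\cdots\otimes W(x_n)$. For nonempty $\mathcal R\subset\mathcal X$, the distributions supported on finitely many points of $\mathcal R$ form the set $\mathcal P_{\mathcal R}(\mathcal X)$. Logarithms have base two, $H$ is the von Neumann or Shannon entropy, and $h$ is the binary entropy. If the outputs of $W$ have finite entropy, its Holevo quantity is
\begin{align}
\chi(p,W):=H\Big(\sum_xp(x)W(x)\Big)-\sum_xp(x)H(W(x)).
\end{align}
A \emph{test} is an operator $T$ with $0\le T\le\eins$. For a projector $P$ we put $P^\perp:=\eins-P$. The trace norm is $\|\cdot\|_1$, the Frobenius norm is $\|\cdot\|_F$, and $\E$ denotes expectation. A Hamiltonian $\mathbb H$ obeys the \emph{Gibbs hypothesis} if $\tr e^{-\beta\mathbb H}<\infty$ for all $\beta>0$.

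\section{Definitions}
Fix a compound channel, that is, a family $\mathcal N=\{\mathcal N_s\}_{s\in\mathcal S}\subset C(\mathcal X,\mathcal H)$, and a nonempty constraint set $\mathcal R\subset\mathcal X$.

\begin{definition}[$(n,\lambda)$ Code]
Words $x^n_1,\dots,x^n_M\in\mathcal R^n$ and a POVM $\{D_m\}_{m=1}^M$ on $\mathcal H^{\otimes n}$ form an $(n,\lambda)$ code of size $M$ if
\begin{align}
\sup_{s\in\mathcal S}\frac1M\sum_{m=1}^M\tr\big(\mathcal N_s^{\otimes n}(x^n_m)(\eins-D_m)\big)\le\lambda.
\end{align}
\end{definition}

\begin{definition}[Achievable Rates, Capacity]
If there are $(n,\lambda_n)$ codes of sizes $M_n$ with $\lambda_n\to0$ and $\limsup_n\frac1n\log M_n\ge R\ge0$, then $R$ is achievable. The capacity $C(\mathcal N)$ is the least upper bound of these rates.
\end{definition}

\begin{definition}[Effective Dimension]
For $\eps>0$, the effective dimension $\efd(\eps)$ of $\mathcal N$ on a set $\mathcal A\subset\mathcal X$ is the least rank of a projector $P$ with $\tr(P\mathcal N_s(x))\ge1-\eps$ for all $s\in\mathcal S$ and $x\in\mathcal A$.
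\end{definition}

\section{Results}
We first collect the textbook facts that we use. Apart from linear algebra, nothing else is quoted.

\begin{lemma}[Standard Facts]\label{lem:facts}
\mbox{}

(a) \cite{wehrl} Entropy is subadditive, and additive on product states. Finite mixtures satisfy
\begin{align}\label{eq:mixing}
\sum_iq_iH(\rho_i)\le H\Big(\sum_iq_i\rho_i\Big)\le\sum_iq_iH(\rho_i)+H(q).
\end{align}
Under the Gibbs hypothesis, $H(\rho)\le\tr(\mathbb H\rho)+\log\tr2^{-\mathbb H}$.

(b) (Hoeffding \cite{hoeffding}) Let $Z_1,\dots,Z_n$ be i.i.d.\ in $[0,\ell]$ with mean $\mu$, and let $\gamma>0$. Each of the events $\sum_iZ_i>n(\mu+\gamma)$ and $\sum_iZ_i<n(\mu-\gamma)$ has probability at most $e^{-2n\gamma^2/\ell^2}$.

(c) (Fano's inequality and the Holevo bound; see \cite{yo} for the latter in infinite dimensions) If a POVM identifies equiprobable states $\rho_1,\dots,\rho_M$ of finite entropy with average error at most $\lambda$, and $\bar\rho$ is their mean, then
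\begin{align}
(1-\lambda)\log M\le1+H(\bar\rho)-\frac1M\sum_mH(\rho_m).
\end{align}
\end{lemma}

\begin{theorem}[Coding Theorem]\label{thm:main}
Assume that
\begin{itemize}
\item[(i)] $H(\mathcal N_s(x))<\infty$ for all $s\in\mathcal S$ and $x\in\mathcal R$;
\item[(ii)] on every finite subset of $\mathcal R$, $\efd(\eps)<\infty$ for all $\eps>0$.
\end{itemize}
Then, with the value $+\infty$ allowed,
\begin{align}\label{eq:capacity}
C(\mathcal N)=\sup_{p\in\mathcal P_{\mathcal R}(\mathcal X)}\ \inf_{s\in\mathcal S}\chi(p,\mathcal N_s).
\end{align}
Moreover, for $0\le R<C(\mathcal N)$ there are $K,\delta>0$ such that an $(n,K2^{-n\delta})$ code of size $\lceil2^{nR}\rceil$ exists for every $n$.
\end{theorem}

\begin{theorem}[Energy Constraints]\label{thm:energy}
Let $\mathbb H$ obey the Gibbs hypothesis, and let $\sup_{s\in\mathcal S}\tr(\mathbb H\mathcal N_s(x))<\infty$ for each $x\in\mathcal R$. Then (i) and (ii) hold, and hence so do the conclusions of Theorem \ref{thm:main}.
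\end{theorem}

\begin{remark}
Theorem \ref{thm:energy} contains \cite[Theorem 5]{cnr}. There the Gibbs hypothesis is a standing assumption, the energy bound is uniform in $x\in\mathcal R$, and it is required in addition that $\efd(k^{-2})\in\mathcal O(k^{1/2-\eps})$ on $\mathcal R$ for some $\eps>0$.
\end{remark}

The direct part uses three lemmas. The first turns an array of tests, one for each message and each candidate channel, into a single measurement.

\begin{lemma}[Telescoping Decoder]\label{lem:decoder}
Let $T_{m,u}$, for $1\le m\le M$ and $u\in\mathbf S$, be tests on a finite-dimensional space, and let $c>0$. There is a POVM $\{D_m\}_{m=1}^M$ such that, for all $m$ and $u$,
\begin{align}\label{eq:decoder}
\eins-D_m\le(\eins-T_{m,u})+\frac1c\eins+c\sum_{k<m}\sum_{v\in\mathbf S}T_{k,v}.
\end{align}
\end{lemma}

The second supplies tests for one known channel. The bound \eqref{eq:false} is an operator inequality, so it remains useful when a different channel is acting.

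\begin{lemma}[Tests]\label{lem:tests}
Let $W\in C(\mathbf X,\mathcal K)$, where $\dim\mathcal K<\infty$, satisfy $W(x)\ge\eta\eins$ for some $\eta\in(0,1)$ and all $x$. Let $p$ be a distribution on $\mathbf X$, let $X^n\sim p^{\otimes n}$ and let $\gamma>0$. There are tests $T(x^n)$ on $\mathcal K^{\otimes n}$ with
\begin{gather}
\E\,T(X^n)\le2^{-n(\chi(p,W)-2\gamma)}\eins,\label{eq:false}\\
\E\tr\big(W^{\otimes n}(X^n)(\eins-T(X^n))\big)\le5e^{-2n\gamma^2/(\log\eta)^2}.\label{eq:miss}
\end{gather}
\end{lemma}

The third lets the receiver bring every channel into this form, at a cost that does not depend on the dimension.

\begin{lemma}[Truncation]\label{lem:truncation}
Let $0<\eps<1/9$ and $t:=3\sqrt\eps$. Let $V\in C(\mathbf X,\mathcal H)$ have outputs of finite entropy, and let $P$ be a projector of finite rank $d$ with $\tr(PV(x))\ge1-\eps$ for all $x$. Define the completely positive trace-preserving map
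\begin{align}\label{eq:Lambda}
\Lambda(\rho):=(1-\eps)P\rho P+\tr\big((\eins-(1-\eps)P)\rho\big)\frac Pd.
\end{align}
Then $W:=\Lambda\circ V$ satisfies $W(x)\ge\frac\eps dP$ and, for every distribution $p$ on $\mathbf X$,
\begin{align}\label{eq:loss}
|\chi(p,W)-\chi(p,V)|\le2h(t)+2t\log|\mathbf X|.
\end{align}
\end{lemma}

\section{Proofs}
\begin{IEEEproof}[Proof of Lemma \ref{lem:decoder}]
Put
\begin{align}
B_m:=c\sum_{k\le m}\sum_{v\in\mathbf S}T_{k,v},\qquad G_m:=(\eins+B_m)^{-1}.
\end{align}
Inversion reverses the order of positive definite matrices, so $\eins=G_0\ge G_1\ge\dots\ge G_M\ge0$. Hence the operators $D_m:=G_{m-1}-G_m$ are positive, and they sum to $\eins-G_M$. Since $1-\frac1{1+z}\le z$ for $z\ge0$, and $B_m\ge cT_{m,u}$,
\begin{align}
\eins-D_m&=(\eins-G_{m-1})+G_m\nonumber\\
&\le B_{m-1}+(\eins+cT_{m,u})^{-1}.
\end{align}
For $z\in[0,1]$ we have $\frac1{1+cz}=\frac{1-z}{1+cz}+\frac z{1+cz}\le1-z+\frac1c$, which gives \eqref{eq:decoder}. Adding $G_M$ to $D_M$ completes the POVM and preserves \eqref{eq:decoder}.
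\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:tests}]
Write $\sigma:=\sum_xp(x)W(x)$, $a:=H(\sigma)$ and $b:=\sum_xp(x)H(W(x))$, so that $\chi(p,W)=a-b$. Let $Q$ be the spectral projector of $\sigma^{\otimes n}$ for the eigenvalues at most $2^{-n(a-\gamma)}$. Let $\Pi=\Pi(x^n)$ be that of $W^{\otimes n}(x^n)$ for the eigenvalues at least $2^{-n(b+\gamma)}$. Set $T(x^n):=Q\Pi Q$. From $\Pi\le2^{n(b+\gamma)}W^{\otimes n}(x^n)$ we get
\begin{align}
\E\,T(X^n)\le2^{n(b+\gamma)}Q\sigma^{\otimes n}Q\le2^{-n(a-b-2\gamma)}\eins,
\end{align}
which is \eqref{eq:false}. Every vector $\psi$ satisfies $\|\Pi^\perp Q\psi\|\le\|\Pi^\perp\psi\|+\|Q^\perp\psi\|$. Squaring gives $Q\Pi^\perp Q\le2\Pi^\perp+2Q^\perp$, so
\begin{align}\label{eq:two}
\eins-T(x^n)=Q^\perp+Q\Pi^\perp Q\le3Q^\perp+2\Pi^\perp.
\end{align}
Let $\mu_j$ be the eigenvalues of $\sigma$ and $\nu_{x,j}$ those of $W(x)$. Define $Y:=-\log\mu_j$, where $j$ is drawn with probability $\mu_j$, and $Z:=-\log\nu_{x,j}$, where $(x,j)$ is drawn with probability $p(x)\nu_{x,j}$. These variables lie in $[0,-\log\eta]$ and have means $a$ and $b$. For independent copies of them,
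\begin{align*}
\tr(\sigma^{\otimes n}Q^\perp)&=\Pr\Big[\sum_{i=1}^nY_i<n(a-\gamma)\Big],\\
\E\tr\big(W^{\otimes n}(X^n)\Pi(X^n)^\perp\big)&=\Pr\Big[\sum_{i=1}^nZ_i>n(b+\gamma)\Big].
\end{align*}
As $\E\,W^{\otimes n}(X^n)=\sigma^{\otimes n}$, Lemma \ref{lem:facts}(b) and \eqref{eq:two} yield \eqref{eq:miss}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:truncation}]
Let $\rho=V(x)$. The coefficient of $P/d$ in \eqref{eq:Lambda} lies in $[\eps,2\eps]$, so $W(x)\ge\frac\eps dP$. We have $\rho-P\rho P=P^\perp\rho+P\rho P^\perp$ and $\|P^\perp\rho\|_1\le\|P^\perp\sqrt\rho\|_F\|\sqrt\rho\|_F\le\sqrt\eps$. Therefore
\begin{align}
\|W(x)-V(x)\|_1\le2\sqrt\eps+3\eps\le t<1.
\end{align}
The positive and negative parts $\Delta_\pm$ of $W(x)-V(x)$ thus have the same trace, at most $t$, and $V(x)+\Delta_+=W(x)+\Delta_-$. Multiply this identity by $1-t$, and add to both sides the nonnegative multiple of $P$ that brings the trace to one. This defines channels $V_1$, $W_1$ and $U$ with
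\begin{align}\label{eq:common}
U=(1-t)V+tV_1=(1-t)W+tW_1.
\end{align}
The support of $\Delta_+$ meets $\ker P$ only in zero, so $V_1(x)$ has finite rank. By \eqref{eq:mixing}, $U(x)$ has finite entropy, and then so does $W_1(x)$.

Now apply \eqref{eq:mixing} to each of the two terms of $\chi(p,U)$. Both deviate from the corresponding convex combination by an amount in $[0,h(t)]$, so
\begin{align}
|\chi(p,U)-(1-t)\chi(p,V)-t\chi(p,V_1)|\le h(t).
\end{align}
Again by \eqref{eq:mixing}, all these Holevo quantities lie in $[0,\log|\mathbf X|]$. Hence $|\chi(p,U)-\chi(p,V)|\le h(t)+t\log|\mathbf X|$. By \eqref{eq:common} the same holds with $W$ in place of $V$, and \eqref{eq:loss} follows.
\end{IEEEproof}

\begin{IEEEproof}[Direct Part of Theorem \ref{thm:main}]
Let $R\ge0$ be smaller than the right-hand side of \eqref{eq:capacity}. Choose $\gamma>0$ and $p$ with finite support $\mathbf X\subset\mathcal R$ such that $\chi(p,\mathcal N_s)\ge R+5\gamma$ for all $s$. Choose $\eps$ so small that the bound in \eqref{eq:loss} is at most $\gamma$, and then take a projector $P$ of finite rank $d$ from (ii). The receiver applies the map $\Lambda$ of \eqref{eq:Lambda} to every output. By Lemma \ref{lem:truncation}, the channels $W_s:=\Lambda\circ\mathcal N_s$ from $\mathbf X$ to $\mathcal K:=P\mathcal H$ satisfy
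\begin{align}\label{eq:reduced}
W_s(x)\ge\eta\eins,\qquad\chi(p,W_s)\ge R+4\gamma,
\end{align}
where $\eta:=\eps/d$. It suffices to find codes for $\{W_s\}_{s\in\mathcal S}$, because $\Lambda^{\otimes n}$ followed by a POVM is a POVM on $\mathcal H^{\otimes n}$.

Put $\delta:=\min\{\gamma/2,\gamma^2/(\log\eta)^2\}$. The $W_s$ form a bounded subset of a finite-dimensional space. So there is a finite set $\mathbf S\subset\mathcal S$, of size $L$ say, such that every $s\in\mathcal S$ has some $u\in\mathbf S$ with $\|W_s(x)-W_u(x)\|_1\le(2^\delta-1)\eta$ for all $x\in\mathbf X$. By \eqref{eq:reduced} this implies $W_s(x)\le2^\delta W_u(x)$, and hence
\begin{align}\label{eq:domination}
W_s^{\otimes n}(x^n)\le2^{n\delta}\,W_u^{\otimes n}(x^n)\quad\text{for all }n\text{ and }x^n\in\mathbf X^n.
\end{align}

None of the choices so far depends on $n$. Now fix $n$, put $M:=\lceil2^{nR}\rceil$, and draw $X^n_1,\dots,X^n_M$ independently from $p^{\otimes n}$. For $u\in\mathbf S$ let $T_u(\cdot)$ be the tests of Lemma \ref{lem:tests} for $W_u$. Decode by Lemma \ref{lem:decoder} with $T_{m,u}:=T_u(X^n_m)$ and $c:=2^{n\gamma}$, and let $e_s$ be the average error of this code on $W_s$. For $k<m$ and $u,v\in\mathbf S$, independence together with \eqref{eq:false} and \eqref{eq:reduced} gives
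\begin{align}
\E\tr\big(W_u^{\otimes n}(X^n_m)\,T_{k,v}\big)\le2^{-n(R+2\gamma)}.
\end{align}
The double sum in \eqref{eq:decoder} has at most $L2^{nR}$ terms. Using \eqref{eq:miss} for the first term of \eqref{eq:decoder}, we find for every $u\in\mathbf S$ that
\begin{align}
\E\,e_u\le5\cdot2^{-2n\delta}+2^{-n\gamma}+L2^{-n\gamma}\le(L+6)2^{-2n\delta}.
\end{align}
Some choice of the words therefore has $\sum_{u\in\mathbf S}e_u\le L(L+6)2^{-2n\delta}$. For this choice, \eqref{eq:domination} gives
\begin{align}
\sup_{s\in\mathcal S}e_s\le2^{n\delta}\max_{u\in\mathbf S}e_u\le L(L+6)\,2^{-n\delta}.
\end{align}
Thus $R$ is achievable, with $K=L(L+6)$.
\end{IEEEproof}

\begin{IEEEproof}[Converse Part of Theorem \ref{thm:main}]
Given an $(n,\lambda)$ code of size $M$, let $p$ be the empirical distribution of the $nM$ letters $x_{m,i}$ of its words. It lies in $\mathcal P_{\mathcal R}(\mathcal X)$ and does not depend on $s$. Fix $s$ and put $\rho_m:=\mathcal N_s^{\otimes n}(x^n_m)$. Additivity gives $\frac1M\sum_mH(\rho_m)=n\sum_xp(x)H(\mathcal N_s(x))$, which is finite by (i). Subadditivity and concavity give
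\begin{align}
H(\bar\rho)&\le\sum_{i=1}^nH\Big(\frac1M\sum_m\mathcal N_s(x_{m,i})\Big)\nonumber\\
&\le nH\Big(\sum_xp(x)\mathcal N_s(x)\Big).
\end{align}
Since $s$ was arbitrary, Lemma \ref{lem:facts}(c) shows that
\begin{align}
(1-\lambda)\frac{\log M}n\le\frac1n+\inf_{s\in\mathcal S}\chi(p,\mathcal N_s).
\end{align}
The last term is at most the right-hand side of \eqref{eq:capacity}. Letting $n\to\infty$ and $\lambda\to0$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:energy}]
The last inequality in Lemma \ref{lem:facts}(a) gives (i). Since $\tr e^{-\mathbb H}<\infty$, the spectral projector of $\mathbb H$ below any level has finite rank. After adding a constant we may assume $\mathbb H\ge0$. For finite $\mathbf X\subset\mathcal R$, let $E>0$ bound $\tr(\mathbb H\mathcal N_s(x))$ on $\mathcal S\times\mathbf X$, and let $P$ project onto the energies at most $E/\eps$. Then $P^\perp\le\frac\eps E\mathbb H$, so $\tr(P^\perp\mathcal N_s(x))\le\eps$. This is (ii).
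\end{IEEEproof}

\section{Application: Gaussian Compound Channels}
Let $\mathcal X=\mathbb C$, and let $\mathcal S$ be any nonempty bounded set of triples $s=(N,\kappa,\theta)$ of a noise level $N\ge0$, an attenuation $\kappa\ge0$ and a phase $\theta$. Let $\mathcal N_s(\alpha)$ be the thermal state with $N$ photons on average, displaced by $\sqrt\kappa\,e^{i\theta}\alpha$. This covers the three Gaussian families of \cite{cnr}, and all three parameters may be unknown at the same time. The photon number operator $\mathbb H$ obeys the Gibbs hypothesis, and
\begin{align}
\tr(\mathbb H\mathcal N_s(\alpha))=N+\kappa|\alpha|^2
\end{align}
is bounded in $s$ for each $\alpha$. By Theorem \ref{thm:energy}, formula \eqref{eq:capacity} holds for every nonempty $\mathcal R\subset\mathbb C$, with no need for tail estimates on coherent states.

We do not evaluate the supremum. The closed expressions in \cite{cnr} are computed from a Gaussian input distribution, which meets the constraint $|\alpha|^2\le E$ on average rather than letter by letter, and they are not claimed here.

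\section{Conclusion}
Under assumptions (i) and (ii), and in particular under the energy constraints of \cite{cnr}, the compound coding theorem follows from one fixed truncation, one fixed finite set of channels, and the typical projectors of each channel in that set. The telescoping decoder combines these tests across messages and channels in a single step, using only that inversion reverses the operator order.

\end{document}
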